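\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sT}{\mathsf T}
\newcommand{\sX}{\mathsf X}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\corank}{corank}

\begin{document}

\title{Joint Source Estimation and Communication over a Gaussian Multiple Access Channel with Many Noisy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $N$ sensors observes a Gaussian source through independent Gaussian noise of fixed positive variance, and also has a private message. The sensors share a Gaussian multiple access channel (MAC), used once per source sample, and each has the same signal to noise ratio $P$. The receiver must decode all the messages and estimate the source with normalized distortion $D$. For $P$ bounded away from zero and $D$ at least a constant times $1/N$, we determine the whole rate region up to a factor $(NP)^{o(1)}$ in power: a group of $m$ senders has effective signal to noise ratio $P\min\{m,ND\}$. In particular, for fixed $P$ and $D=N^{-\delta}$ with $0\le\delta<1$, the sum capacity is $\frac{1-\delta}{2}\log N+o(\log N)$. With noiseless observations it is known to be $\frac12\log N+O(1)$. Thus any fixed amount of observation noise removes, to first order, the beamforming gain from the trade-off. The inner bound uses sensor scheduling and a scalar lattice. The outer bound holds for arbitrary non-causal encoders and every block length.
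\end{abstract}

\section{Introduction}\label{sec:intro}
A sensor network often has two jobs. Its nodes measure a common phenomenon that the base station wants to reconstruct, and each node also has digital data of its own. When one wireless channel serves both, the basic question is how much data rate a given reconstruction accuracy costs.

For one sender that knows an additive Gaussian state, Sutivong \emph{et al.}~\cite{sutivong} answered this by combining state amplification with dirty paper coding~\cite{costa}. Ramachandran, Pillai and Prabhakaran~\cite{rpp} found the exact trade-off for $N$ senders that all know the source perfectly. In their solution the analog signals add coherently, and every sender precodes against the sum. Estimation is then almost free in a large network: half of the power buys a distortion of order $1/N$, and the other half supports the usual MAC rates.

Real sensors see different noisy versions of the source. Without messages, this is the Gaussian sensor network of Gastpar and Vetterli~\cite{gv}. Gastpar~\cite{gastpar} proved that uncoded transmission is exactly optimal in the symmetric case, and Tian \emph{et al.}~\cite{matched} extended this to matched networks. A single noisy sender with a message was studied in~\cite{tbs}. The authors of~\cite{rpp} single out~\cite{gastpar} as the problem closest to theirs, and note that it has no data streams. The present paper treats the network that has both independent observation noises and data streams.

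Some neighbouring models are better understood. Lattices for computing over a MAC were introduced by Nazer and Gastpar~\cite{ng}, and simultaneous computation and communication is studied in~\cite{frey,ranasinghe}. Philosof \emph{et al.}~\cite{philosof} showed that the multiuser power gain disappears when each sender knows its own independent interference of infinite variance. Here, however, the interference is finite, correlated and designed by the senders themselves. The usual converse methods for sensor networks do not detect a first order loss in this situation. They either let the sensors pool their observations, which essentially restores the model of~\cite{rpp}, or they bound the received power, which can be of order $N^2$.

Our results assume a fixed, imperfect observation quality and a per-sender power bounded away from zero. They are as follows.
\begin{itemize}
\item For fixed power, the channel output carries at most $(\frac12+o(1))\log N$ nats per use about the source and the messages together. With perfect observations the figure is $(1+o(1))\log N$.
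\item For equal powers and every distortion above a constant times $1/N$, we determine each weighted sum rate to within $o(\log NP)$. To this accuracy, the region is that of the Gaussian MAC with one extra constraint, which couples the sum rate to the distortion.
\end{itemize}

The main work is the converse. The sensors can produce a strong coherent signal, and they can use lattices to keep its observation noise from spreading over the weaker signal levels. We show that this noise still has as much entropy as the coherent signal adds to the output, up to a lower order term. This calls for a lower bound on the entropy of a sum of independent vectors whose dimension, the block length, is unlimited compared with the number of summands. Entropic central limit theorems for log-concave laws, such as~\cite{maitre}, do not apply to codewords. Our bound is closer in spirit to the reverse Minkowski theorem for lattices~\cite{rsd}. Its proof builds on the projection method for Fisher information~\cite{jb}. Other borrowed ideas are credited where they are used.

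\textit{Notations:} Logarithms are natural and $[N]=\{1,\dots,N\}$. The norm $\|\cdot\|$ is Euclidean for vectors, matrices and tensors. The semidefinite order is $\preceq$. All projections are orthogonal, and $\corank\Pi$ is the dimension of the kernel of $\Pi$. The symbol $Z_\Sigma$ denotes an independent $\cN(0,\Sigma)$ vector.

Section~\ref{sec:sys} gives the model and the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the coding scheme and the outer bound, and Section~\ref{sec:compare} compares them. Section~\ref{sec:concl} concludes. The lemmas are proved in the appendices.

\section{System Model and Results}\label{sec:sys}
Fix $\rho\in(0,1)$ and $\alpha\in\mathbb R$. At each time, sender $k\in[N]$ observes $V_k$ and the receiver observes $Y$, where
\begin{align}
V_k&=\rho S+\sqrt{1-\rho^2}\,\xi_k,\\
Y&=\sum_{k=1}^N X_k+\alpha S+Z .
\end{align}
The variables $S,\xi_1,\dots,\xi_N,Z$ are independent $\cN(0,1)$, and independent over time. As in~\cite{rpp}, $\alpha=0$ gives a source that does not affect the channel, and $\alpha\ne0$ gives an additive state. We call this model the \emph{noisy sensor MAC}.

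Sender $k$ has a message $W_k$, uniform on $\lceil e^{nR_k}\rceil$ values, and may use private randomness. Let $A_k$ denote the two together, and put $A=(A_1,\dots,A_N)$. The $A_k$ are independent of each other and of the Gaussian variables. The encoders are non-causal maps $X_k^n=f_k(A_k,V_k^n)$.

\begin{defn}
The tuple $(R_1,\dots,R_N,D)$ is achievable at power $P$ if, for every $\epsilon>0$, there are an arbitrarily large $n$, encoders with $\E\|X_k^n\|^2\le nP$, and functions $\hat W,\hat S^n$ of $Y^n$, such that
\begin{gather*}
\mathbb P\bigl(\hat W\ne(W_1,\dots,W_N)\bigr)\le\epsilon,\\
\E\|S^n-\hat S^n\|^2\le n(D+\epsilon).
\end{gather*}
Limits of such tuples are also called achievable.
\end{defn}

\begin{theorem}\label{thm:main}
Fix $\rho\in(0,1)$, $\alpha\in\mathbb R$ and $P_0\in(0,1]$. There are constants $c\in(0,1]$ and $C\ge3$, depending only on these three numbers, with the following property. Let $P\ge P_0$ and $C/N\le D\le1$. Put $K=\lceil N\max\{1,P\}\rceil$ and
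\[
\kappa=\exp\bigl(C\sqrt{\log K\,\log\log K}\bigr).
\]
Then $(R_1,\dots,R_N,D)$ is achievable if, for all $\cB\subseteq[N]$,
\begin{equation}\label{eq:inner}
\sum_{k\in\cB}R_k\le\frac12\log\bigl(1+cP\min\{|\cB|,ND\}\bigr),
\end{equation}
and only if, for all $\cB\subseteq[N]$,
\begin{equation}\label{eq:outer}
\sum_{k\in\cB}R_k\le\frac12\log\bigl(1+P\min\{|\cB|,\kappa ND\}\bigr).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Section~\ref{sec:ach} proves that~\eqref{eq:inner} is sufficient. Section~\ref{sec:compare} derives~\eqref{eq:outer} from Theorem~\ref{thm:info} below.
\end{IEEEproof}

The restriction $D\ge C/N$ is natural, since even a receiver that is given every $V_k^n$ incurs a distortion of order $1/N$. The outer bound rests on the following inequality, which involves no decoder.

\begin{theorem}\label{thm:info}
For each $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Let $K\ge\max\{3,N,\alpha^2\}$ be an integer. For every $n$ and all encoders with $\sum_k\E\|X_k^n\|^2\le nK$,
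\begin{equation}\label{eq:info}
\frac1nI(A,S^n;Y^n)\le\frac12\log K+C_\rho\sqrt{\log K\,\log\log K}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conv}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:info} needs no symmetry. It involves only the total power. It also covers sensors with different correlations $|\rho_k|\le\rho$, because an encoder can degrade its own observation.
\end{remark}

\subsection{Connection to the Noiseless Model}
Take $\rho=1$, $\alpha\in\{0,1\}$ and $NP\ge2$, and split every sender's power equally in the $N$-sender theorem of~\cite{rpp}. This achieves $D\le2/N$ together with all rates that satisfy
\[
\sum_{k\in\cB}R_k\le\frac12\log(1+|\cB|P/2),\qquad\cB\subseteq[N].
\]
For fixed $P$ the sum capacity is therefore $\frac12\log N+O(1)$ at every distortion $D\ge2/N$. Noisy observations change this at first order.

\begin{corol}\label{cor:scaling}
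Fix $\rho\in(0,1)$, $\alpha$, $P>0$ and $\delta\in[0,1)$. As $N\to\infty$, the sum capacity at distortion $N^{-\delta}$ is
\[
\frac{1-\delta}{2}\log N+O\bigl(\sqrt{\log N\,\log\log N}\bigr).
\]
At any feasible distortion of order $1/N$, the sum capacity is $O(\sqrt{\log N\,\log\log N})$.
\end{corol}

\section{Achievability for the Noisy Sensor MAC}\label{sec:ach}
At each time, about $1/D$ of the sensors send their rounded observations on a coarse scalar lattice. The receiver removes them by reducing modulo the lattice, as in~\cite{philosof}, and decodes the data. It estimates the source from the unreduced output. Set
\begin{gather*}
\nu=1+\alpha^2,\qquad c_0=4(1+\nu/P_0)/\rho^2,\\
v=\lceil c_0/D\rceil,\qquad \Delta^2=NP/(4v).
\end{gather*}
If $C\ge2c_0$, then $v\le2c_0/D\le N$ and
\begin{equation}\label{eq:delta}
\Delta^2\ge NPD/(8c_0)\ge CP_0/(8c_0).
\end{equation}

Let $N$ divide $n$, and activate $v$ sensors at each time in cyclic order. An active sensor rounds $V_k$ randomly to an adjacent integer $B_k$, so that $\E[B_k|V_k]=V_k$ and $\E B_k^2\le2$. It transmits $\Delta B_k$, at an average power of at most $(v/N)\,2\Delta^2=P/2$. At all times, every sensor also adds a data codeword $\tilde X_k$ of power at most $P/2$, which depends only on $W_k$.

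The source estimate is $\hat S=(Y-\E Y)/(\rho v\Delta)$. The errors $B_k-\rho S$, the centered data symbols and $\alpha S+Z$ are uncorrelated. Hence the distortion is at most
\[
\frac{2v\Delta^2+NP/2+\nu}{\rho^2v^2\Delta^2}=\frac{4(NP+\nu)}{\rho^2vNP}\le\frac{c_0}{v}\le D .
\]

The data are decoded from
\[
\tilde Y=Y\bmod\Delta=\Bigl(\sum_k\tilde X_k+\alpha S+Z\Bigr)\bmod\Delta .
\]
This is a memoryless MAC. With independent $\cN(0,P/2)$ inputs it supports all rates with $\sum_{\cB}R_k\le I_{\cB}:=I(\tilde X_{\cB};\tilde Y|\tilde X_{\cB^c})$ for all $\cB$~\cite{ek}.

Let $\eta(x)$ be the entropy of a $\cN(0,x)$ variable rounded to the nearest integer, so that $\eta(x)\to0$ as $x\to0$. Reducing a $\cN(0,y)$ variable modulo $\Delta$ lowers its differential entropy by an amount between $0$ and $\eta(y/\Delta^2)$. The reduced entropy is non-decreasing in $y$. So for $0\le p\le|\cB|P/2$,
\[
I_{\cB}\ge\frac12\log(1+p/\nu)-\eta\bigl((p+\nu)/\Delta^2\bigr).
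\]
Put $\theta=1+P_0/(4\nu)$, and choose $x_0>0$ with $\eta\le\frac12\log\theta$ on $[0,2x_0]$. By~\eqref{eq:delta}, $x_0\Delta^2\ge\nu$ when $C$ is large. For nonempty $\cB$ take $p=\min\{|\cB|P/2,\,x_0\Delta^2\}$. Then $p\ge P_0/2$, and
\[
I_{\cB}\ge\frac12\log\frac{1+p/\nu}{\theta}\ge\frac12\log\Bigl(1+\frac{p}{2\theta\nu}\Bigr).
\]
Together with~\eqref{eq:delta}, this proves that~\eqref{eq:inner} is sufficient.

\section{Outer Bound for the Noisy Sensor MAC}\label{sec:conv}
We now prove Theorem~\ref{thm:info}. From here on we drop the superscript $n$, so that $S,X_k,Y,Z\in\mathbb R^n$. By adding silent sensors we may take $N=K$. We may also assume that $K$ exceeds a constant depending on $\rho$. Indeed $\E\|Y\|^2\le3n(K^2+K+1)$, which settles bounded $K$. In this section and the appendices, the constants in $O(\cdot)$ depend only on $\rho$. In particular they do not depend on $n$ or on the encoders.

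Put
\begin{equation}\label{eq:params}
\ell=\log K,\quad q=\bigl\lceil e^{c_*\sqrt{\ell\log\ell}}\bigr\rceil,\quad J=\Bigl\lfloor\frac{\ell}{\log q}\Bigr\rfloor,
\end{equation}
where $c_*\ge1$ is an absolute constant fixed in Appendix~\ref{app:sum}. Thus $q^J\le K<q^{J+1}$. For large $K$ we have $4\le J\le\log q$, and $q$ exceeds any fixed power of $\ell$. The error allowed in~\eqref{eq:info} is $O(\log q)$.

We shall bound $h(Y)$ from above and $h(Y|A,S)$ from below, both in terms of one auxiliary quantity. To define it, consider any family of independent pairs $(A_k,U_k)$, $k\in[K]$, where $U_k\in\mathbb R^n$ is square integrable. Write $T=\sum_kU_k$. For $\Sigma\succ0$ let
\begin{align*}
\Lambda&=\frac1K\sum_k\Cov(U_k),\\
M(\Sigma)&=\frac1K\sum_k\E\Cov(U_k\,|\,A_k,U_k+Z_\Sigma),\\
\iota(\Sigma)&=\frac1K\sum_kI(U_k;U_k+Z_\Sigma\,|\,A_k),\\
H(\Sigma)&=I(T;T+Z_\Sigma\,|\,A).
\end{align*}
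Note that $M(\Sigma)\preceq\Lambda$, that $M$ is non-decreasing in $\Sigma$, and that $H$ is non-increasing. The first lemma finds noise levels at which one summand reveals little. Its fixed point equation has the form familiar from multiuser detection~\cite{guoverdu}.

\begin{lemma}\label{lem:fixed}
There are matrices $M_s$, non-decreasing in $s>0$, such that $M_s=M(I+sM_s)$ and
\[
\iota(I+sM_s)\le\frac{n}{2s}\Bigl(1+\log\Bigl(1+\frac{s\tr\Lambda}{n}\Bigr)\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
\end{IEEEproof}

We use the matrices constructed in that proof. Let $r_j$ be the number of eigenvalues of $M_{q^j}$ that are at least $q^{-j}$. Define
\[
\cE=\frac{\log q}{2}\sum_{j=1}^Jr_j\quad\text{if }\tr\Lambda\le nq,
\]
and $\cE=0$ otherwise. Although $\cE$ is computed from the summands one at a time, it bounds the entropy of their sum.

\begin{lemma}\label{lem:sum}
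For every such family, $H(I)\ge\cE-O(n\log q)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sum}.
\end{IEEEproof}

Given $S=x$, the pairs $(A_k,X_k)$ are independent. Write $\Lambda(x)$, $M_s(x)$, $r_j(x)$ and $\cE(x)$ for the quantities attached to this conditional family. The same quantity $\cE$ limits the entropy that coherent combining can add to the output.

\begin{lemma}\label{lem:out}
Under the hypotheses of Theorem~\ref{thm:info},
\[
h(Y)-h(Z)\le\frac n2\log K+\E\,\cE(S)+O(n\log q).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:out}.
\end{IEEEproof}

Applying Lemma~\ref{lem:sum} given $S=x$ and averaging over $x$ yields
\[
h(Y|A,S)-h(Z)\ge\E\,\cE(S)-O(n\log q).
\]
Subtract this from Lemma~\ref{lem:out}. The term $\E\,\cE(S)$ cancels, and
\[
I(A,S;Y)\le\frac n2\log K+O(n\log q).
\]
This proves Theorem~\ref{thm:info}.

\section{Comparison of Inner and Outer Bounds}\label{sec:compare}
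Take a sequence of schemes achieving $(R_1,\dots,R_N,D)$, and write $W=(W_1,\dots,W_N)$. The messages $W_{\cB}$ are independent of $(S,X_{\cB^c})$, and the inputs are independent given $S$. Fano's inequality therefore gives
\begin{align}
n\sum_{k\in\cB}R_k&\le h\Bigl(\sum_{k\in\cB}X_k+Z\,\Big|\,S\Bigr)-h(Z)+o(n)\notag\\
&\le\frac n2\log(1+|\cB|P)+o(n).\label{eq:mac}
\end{align}
Since $W$ and $S$ are independent, Fano's inequality and the Gaussian rate-distortion bound also give
\begin{align*}
n\sum_kR_k+\frac n2\log\frac1D&\le I(W;Y)+I(S;Y)+o(n)\\
&\le I(A,S;Y)+o(n).
\end{align*}
Choose $C\ge\max\{3,\alpha^2\}$. In Theorem~\ref{thm:main} we have $K\ge N\ge C$, so Theorem~\ref{thm:info} applies and
\begin{equation}\label{eq:sumrate}
\sum_kR_k\le\frac12\log(KD)+C_\rho\sqrt{\log K\,\log\log K}.
\end{equation}
As $K\le2NP/P_0$, the right side is at most $\frac12\log(1+\kappa NPD)$ for large $C$. With~\eqref{eq:mac}, this proves~\eqref{eq:outer} and completes the proof of Theorem~\ref{thm:main}.

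The right sides of~\eqref{eq:inner} and~\eqref{eq:outer} are concave non-decreasing functions of $|\cB|$ that vanish at zero, so both regions are polymatroids. If $\psi(|\cB|)$ is such a function and $1\ge\mu_1\ge\dots\ge\mu_N\ge\mu_{N+1}=0$, the largest value of $\sum_k\mu_kR_k$ is $\sum_k(\mu_k-\mu_{k+1})\psi(k)$. The two functions differ by at most $\frac12\log(\kappa/c)$. Hence every weighted sum rate with weights in $[0,1]$ is determined to within $O(\sqrt{\log K\,\log\log K})$. This is a gap for the whole network, not for each sender. Equal weights give the first part of Corollary~\ref{cor:scaling}. The second part follows from~\eqref{eq:sumrate}, which for large $N$ holds at every feasible distortion.

\section{Conclusion}\label{sec:concl}
We determined, to first order, the trade-off between data rates and distortion in a large symmetric Gaussian sensor network with per-sender power bounded away from zero. At distortion $D$, the $N$ senders together can use only about $ND$ senders' worth of power for data, up to a subpolynomial factor. The nearly free estimation that is possible with a perfectly known source does not survive any fixed amount of independent observation noise.

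We have not found the exact region, and we do not know whether $\kappa$ can be replaced by a constant. The case in which $P$ decays polynomially in $N$ is also not settled here.

\appendices

\section{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}
Let $\Sigma^{(0)}=I+s\Lambda$ and $\Sigma^{(t+1)}=I+sM(\Sigma^{(t)})$. By the monotonicity of $M$, this sequence decreases to a limit $\Sigma^{(\infty)}\succeq I$, and each term is non-decreasing in $s$. The observations at these noise levels can be coupled so that each is a degraded version of the next and they converge. Martingale convergence then shows that $M$ and $\iota$ pass to the limit. Put $M_s=M(\Sigma^{(\infty)})$, so that $\Sigma^{(\infty)}=I+sM_s$.

The Gaussian maximum entropy bound gives
\[
\iota(\Sigma^{(0)})\le\tfrac12\tr\bigl(\Lambda(I+s\Lambda)^{-1}\bigr)\le n/(2s).
\]
Let $\Sigma=\Sigma^{(t)}$ and $\Sigma'=\Sigma^{(t+1)}$. An observation at level $\Sigma'$ is equivalent to one at level $\Sigma$ together with an independent one of precision $\Sigma'^{-1}-\Sigma^{-1}$. Using the same bound and $sM(\Sigma)\preceq\Sigma'$,
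\begin{align*}
\iota(\Sigma')-\iota(\Sigma)&\le\tfrac12\tr\bigl(M(\Sigma)(\Sigma'^{-1}-\Sigma^{-1})\bigr)\\
&\le\frac1{2s}\tr(I-\Sigma'\Sigma^{-1})\le\frac1{2s}\log\frac{\det\Sigma}{\det\Sigma'} .
\end{align*}
Sum over $t$ and use $\log\det(I+s\Lambda)\le n\log(1+s\tr\Lambda/n)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sum}}\label{app:sum}
We need a fact about convex functions. For a function $\varphi$ that is square integrable under $\cN(0,I)$, let $\varphi_p$ be its Hermite component of degree $p$. Then $\sQ_p=\nabla^p\varphi_p$ is a constant symmetric tensor. We write $\sQ(\cdot,\Pi,\dots,\Pi)$ for the tensor obtained by applying $\Pi$ in every slot but the first.

\begin{lemma}\label{lem:convex}
There is an absolute constant $c_1\ge1$ such that the following holds for all large $\ell$, all integers $3\le\bar p\le\ell$ and all $e^{-\ell}\le d\le1$. Let $\varphi$ be convex on $\mathbb R^n$, with
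\[
\E\|\nabla\varphi(Z)\|^2\le n,\qquad\E\langle\nabla\varphi(Z),Z\rangle\le nd,
\]
where $Z\sim\cN(0,I)$. Then some projection $\Pi$ of corank at most $n/\ell$ satisfies
\[
\sum_{p=3}^{\bar p}\|\sQ_p(\cdot,\Pi,\dots,\Pi)\|^2\le\ell^{c_1\bar p}\,nd^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:convex}. We take $c_*=\sqrt{2c_1}$ in~\eqref{eq:params}, which ensures that $\ell^{c_1(J+1)}\le q$.

We may assume $\tr\Lambda\le nq$. Put $b=q^2$ and $\Sigma_j=I+q^jM_{q^j}$. We claim that for $1\le j\le J-3$,
\begin{equation}\label{eq:window}
H(b\Sigma_j)-H(b\Sigma_{j+1})\ge\frac{r_j}{2}\log q-O(n).
\end{equation}
Summing these inequalities proves the lemma, since $H(I)\ge H(b\Sigma_1)$, $H\ge0$, $r_j\le n$ and $J\le\log q$.

\textbf{Step 1} (normalization). Fix $j$ and let $s=q^j\le K/q^3$. We have $\Sigma_{j+1}\succeq\Sigma_j+(q-1)sM_s$. Replace each $U_k$ by $\Sigma_j^{-1/2}U_k$. For the new family, $\tr\Cov(T)\le nKq$, and the matrix $M:=M(I)$ equals $\Sigma_j^{-1}M_s$. Thus $M\preceq I/s$, and $M$ has $r_j$ eigenvalues that are at least $1/(2s)$. It suffices to prove, for the new family, that
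\begin{equation}\label{eq:window2}
H(bI)-H\bigl(bI+b(q-1)sM\bigr)\ge\frac{r_j}2\log q-O(n).
\end{equation}

\textbf{Step 2} (a convex potential). Write the noise as $\sqrt b\,G=Z+Z'$, where $Z\sim\cN(0,I)$ and $Z'\sim\cN(0,(b-1)I)$ are independent. Let
\[
e_k=\E[U_k|A_k,U_k+Z]-U_k=Z-\E[Z|A_k,U_k+Z].
\]
Since $Z'$ and the other pairs are independent of $(A_k,U_k,Z)$,
\begin{equation}\label{eq:orth}
\E[e_k\,|\,A,\,T+\sqrt b\,G]=0 .
\end{equation}
For $(A_k,U_k)=(a,u)$, the vector $e_k$ is the gradient at $z=Z$ of the smooth convex function
\[
z\mapsto\log\E\bigl[e^{\langle U_k,u+z\rangle-\|U_k\|^2/2}\,\big|\,A_k=a\bigr]-\langle u,z\rangle .
\]
Subtract its Gaussian mean, and average over $(a,u)$ and $k$. By the Poincar\'e inequality the average exists in the Gaussian Sobolev space. It is a convex function $\varphi$ with
\[
\nabla\varphi(Z)=\frac1K\sum_k\E[e_k|Z].
\]
Now $\E e_k=0$, and the matrices $\E[e_kZ^{\mathsf T}]=\E[e_ke_k^{\mathsf T}]$ average to $M$. So $\nabla\varphi$ has constant part $0$ and linear part $Mz$. Also
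\[
\E\|\nabla\varphi(Z)\|^2\le\tr M=\E\langle\nabla\varphi(Z),Z\rangle\le n/s .
\]
Let $\Pi$ be given by Lemma~\ref{lem:convex} with $d=1/s$ and $\bar p=J+1$.

\textbf{Step 3} (Fisher information). Put $Y_\Pi=\Pi(T+\sqrt b\,G)$ and
\[
\bar e_k=\E[e_k|A_k,U_k,\Pi G],\qquad
\zeta=\frac1K\sum_k\bar e_k-\frac{M\Pi G}{\sqrt b}.
\]
Given $\Pi G$, the $\bar e_k$ are independent. Their average has conditional mean $\E[\nabla\varphi(Z)|\Pi G]$, and mean squared fluctuation at most $\tr M/K$. The vectors $Z$ and $G$ have correlation $b^{-1/2}$, so
\[
\E\bigl\|\E[\nabla\varphi_p(Z)|\Pi G]\bigr\|^2=\frac{\|\sQ_p(\cdot,\Pi,\dots,\Pi)\|^2}{b^{\,p-1}(p-1)!}.
\]
The term $p=2$ of the conditional mean is $M\Pi G/\sqrt b$, which has been subtracted in $\zeta$. The terms $3\le p\le J+1$ contribute at most $qn/(b^2s^2)$ by the choice of $\Pi$. The remaining terms contribute at most $b^{-(J+1)}n/s\le n/(Ks)$. Therefore
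\begin{equation}\label{eq:zeta}
\E\|\zeta\|^2\le\frac{n}{q^3s^2}+\frac{2n}{Ks}\le\frac{3n}{q^3s^2}.
\end{equation}

The vector $\bar e_k$ is also the conditional mean of $e_k$ given $\Pi G$ and all the pairs, and these determine $(A,Y_\Pi)$. So~\eqref{eq:orth} gives $\E[\bar e_k|A,Y_\Pi]=0$. On the range of $\Pi$, the score of $Y_\Pi$ given $A$ is $-\E[\Pi G|A,Y_\Pi]/\sqrt b$. It follows that $M$ times the score equals $\E[\zeta|A,Y_\Pi]$. Let $\Phi$ be the second moment matrix of the score. Then $\tr(M^2\Phi)\le\E\|\zeta\|^2$.

Let $\cL$ be the intersection of the range of $\Pi$ with the span of the eigenvectors of $M$ whose eigenvalues are at least $1/(2s)$. Let $\Pi_\cL$ be the projection onto $\cL$. Then $\dim\cL\ge r_j-n/\ell$, $M\succeq\Pi_\cL/(2s)$ and $M^2\succeq\Pi_\cL/(4s^2)$. By~\eqref{eq:zeta},
\[
\tr(\Pi_\cL\Phi)\le12n/q^3 .
\]

\textbf{Step 4} (entropy). Let $\Sigma'=\frac12b(q-1)\Pi_\cL\preceq b(q-1)sM$. Adding independent noise decreases the Fisher information matrix. So de Bruijn's identity gives
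\[
h(Y_\Pi+Z_{\Sigma'}|A)-h(Y_\Pi|A)\le\tfrac12\tr(\Sigma'\Phi)\le3n .
\]
Subtracting the entropies of the noises, we obtain
\begin{multline*}
I(\Pi T;Y_\Pi|A)-I(\Pi T;Y_\Pi+Z_{\Sigma'}|A)\\
\ge\frac{\dim\cL}{2}\log\frac{q+1}{2}-3n\ge\frac{r_j}2\log q-O(n).
\end{multline*}
The first mutual information is at most $H(bI)$. At noise level $bI+\Sigma'$, the range and the kernel of $\Pi$ form parallel channels with independent noises. The kernel has dimension at most $n/\ell$, so it carries at most $\frac{n}{2\ell}\log(1+Kq\ell)=O(n)$ nats. Hence the second mutual information is at least $H(bI+\Sigma')-O(n)$. Since $H$ is non-increasing, \eqref{eq:window2} follows. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:out}}\label{app:out}
Let $f(v)=\sum_k\E f_k(A_k,v)$. Under the standard Gaussian law, $\E\|f\|^2\le nK^2$. Let $f^{(p)}$ be the Hermite components of $f$, and for complex $|z|<1$ put
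\[
F_z=\sum_{p\ge0}z^pf^{(p)} .
\]
For real $z$ we have $F_z(x)=\E f(zx+\sqrt{1-z^2}\,G)$ with $G\sim\cN(0,I)$. Thus $F_\rho(S)=\E[\sum_kX_k|S]$ is the coherent signal.

We shall construct side information $\cG$ that says little about $S$ but confines $F_\rho(S)$ to a small ellipsoid. The matrices $M_s(S)$ cannot be revealed, since they may identify $S$. We therefore first treat values $z>\rho$, for which a noisy copy of $S$ can take the place of $S$ in these matrices. We then pass to $z=\rho$ by a maximum principle.

\textbf{Step 1} (the side information). Let $L=\lceil\ell\rceil$, and define nodes $z_i=\rho+(1+i/L)/q$ for $i\in[L]$. For each node $z$, using fresh randomness throughout, generate
\[
S_z=(\rho/z)S+\sqrt{1-\rho^2/z^2}\,G'.
\]
A \emph{replica} at $z$ consists of a uniform index $k\in[K]$, a copy $A'$ of $A_k$, and
\[
X'=f_k\bigl(A',\,zS+\sqrt{1-z^2}\,G''\bigr).
\]
Here $G'$ and $G''$ are standard Gaussian. The second argument of $f_k$ has correlation $\rho$ with $S_z$. So, given $k$ and $S_z=x$, the pair $(A',X')$ has the law of $(A_k,X_k)$ given $S=x$.

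For each node $z$ and each $j\in[J]$, draw $q^{j-1}$ replicas. From each, form the \emph{report} $(k,A',X'+Z_\Sigma)$ with $\Sigma=I+q^jM_{q^j}(S_z)$. Let $\cG$ consist of all the $S_z$ and all the reports.

Each $S_z$ observes $S$ at a signal to noise ratio $\rho^2/(z^2-\rho^2)\le q$. Together they reveal at most $\frac n2\log(1+Lq)$ nats. Given $S$ and all the $S_z$, the reports are independent, and the law of a report at $z$ depends only on $(S,S_z)$. So each report adds at most
\[
I(X';X'+Z_\Sigma\,|\,k,A',S_z)\le\frac{n}{2q^j}\bigl(1+\log(1+K)\bigr).
\]
Here we used Lemma~\ref{lem:fixed}, Jensen's inequality and $\E\tr\Lambda(S_z)\le n$. All the reports together add $O(n\ell^3/q)=O(n)$. Hence
\begin{equation}\label{eq:genie}
I(S;\cG)=O(n\log q).
\end{equation}

\textbf{Step 2} (the nodes). For complex $z$ define the Hermitian matrix $\Gamma_z=\Cov(F_z(S)|\cG)$, and let
\[
g(z)=\E\log\det(I+\Gamma_z/K).
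\]
Fix a node $z$, and put $\Omega=\E[\Gamma_z|S_z]/K$. In this step $\Lambda$, $M_s$ and $r_j$ are evaluated at $S_z$.

Fix $j\in[J]$. For a replica at level $j$, let $m_k=\E[X'|k,S_z]$, and let $\hat X$ be the conditional mean of $X'$ given its own report and $S_z$. Then
\begin{multline*}
\frac{F_z(S)}K=\frac1K\sum_km_k+\E[\hat X-m_k\,|\,S,S_z]\\
+\E[X'-\hat X\,|\,S,S_z],
\end{multline*}
where the expectations include the random index. Estimate the middle term by the empirical mean of $\hat X-m_k$ over the $q^{j-1}$ reports, and the last term by zero. Given $S_z$, the two errors are orthogonal, and their second moment matrices are at most $q^{1-j}\Lambda$ and $M_{q^j}$. The estimate is a function of $\cG$, so
\begin{equation}\label{eq:omega}
\Omega\preceq K\bigl(M_{q^j}+q^{1-j}\Lambda\bigr),\qquad j\in[J].
\end{equation}
Using only the first term as the estimate gives $\Omega\preceq K\Lambda$.

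Suppose that $\tr\Lambda\le nq$. Then at most $n/q$ eigenvalues of $\Lambda$ exceed $q^2$. By~\eqref{eq:omega}, at most $r_j+n/q$ eigenvalues of $\Omega$ exceed $\tau_j:=2Kq^{3-j}$. For every $\lambda\ge0$,
\begin{multline*}
\log(1+\lambda)\le\log(1+\tau_J)+\frac{\lambda}{\tau_1}\\
+\#\{j\in[J]:\lambda>\tau_j\}\log q .
\end{multline*}
Here $\tau_J\le2q^4$ and $\tr\Omega\le n\tau_1$. Summing over the eigenvalues gives
\[
\log\det(I+\Omega)\le2\cE(S_z)+O(n\log q).
\]
The event $\tr\Lambda>nq$ has probability at most $1/q$. Since $\E\tr\Omega\le nK$, Jensen's inequality shows that it contributes at most $(n/q)\log(1+Kq)\le n$ to $\E\log\det(I+\Omega)$. Finally, $\log\det$ is concave and $S_z$ has the law of $S$. So at every node,
\begin{equation}\label{eq:nodes}
g(z_i)\le2\,\E\,\cE(S)+O(n\log q).
\end{equation}

\textbf{Step 3} (from the nodes to $\rho$). Work on the disc $\mathbb D=\{|z|\le(1+\rho)/2\}$. For large $K$ the nodes lie at distance at least $(1-\rho)/4$ inside it. Since $\E\tr\Gamma_z\le nK^2$, we have $0\le g\le B:=n\log(1+K)$. On $\mathbb D$,
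\begin{equation}\label{eq:lip}
\E\|F_z(S)-F_w(S)\|^2=O(|z-w|^2nK^2),
\end{equation}
so $g$ is continuous.

The function $g$ is also subharmonic. For almost every value of $\cG$, expansion in an orthonormal basis of the conditional $L^2$ space gives $\Gamma_z=\Psi_z\Psi_z^*$, with $\Psi_z$ holomorphic in $z$. By the Cauchy--Binet formula, $\det(I+\Gamma_z/K)$ is then a sum of squared moduli of holomorphic functions. Its logarithm is subharmonic, and so is the expectation.

For $|z-z_i|\le1/K$, use
\[
\Gamma_z\preceq2\Gamma_{z_i}+2\Cov(F_z(S)-F_{z_i}(S)|\cG)
\]
together with~\eqref{eq:lip} and the inequality
\begin{equation}\label{eq:logdet}
\log\det(I+\Gamma+\Gamma')\le\log\det(I+\Gamma)+\tr\Gamma',
\end{equation}
valid for $\Gamma,\Gamma'\succeq0$. This gives $g(z)\le g(z_i)+O(n)$. Let $a\le B$ be the maximum of $g$ on these $L$ small discs. It obeys the bound in~\eqref{eq:nodes}.

The small discs are disjoint and do not contain $\rho$. On the rest of $\mathbb D$, the function
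\[
u(z)=\frac1L\sum_{i=1}^L\log\frac{2}{|z-z_i|}
\]
is harmonic and non-negative. It is $O(1)$ on $\partial\mathbb D$, and $u(\rho)\ge\log q$. The nodes are $1/(qL)$ apart, so on the small circles
\[
u\le\frac{\log(2K)}L+\log(4qL)\le u_*:=2+\log(4qL).
\]
Thus $g+(B-a)u/u_*\le B+O(B/u_*)$ on the whole boundary of the perforated disc. The maximum principle gives
\[
g(\rho)\le a+B\,\frac{u_*-\log q+O(1)}{u_*}\le a+O\Bigl(\frac{n\ell\log\ell}{\log q}\Bigr).
\]
By the choice of $q$,
\begin{equation}\label{eq:grho}
g(\rho)\le2\,\E\,\cE(S)+O(n\log q).
\end{equation}

\textbf{Step 4} (the output). Let $Y'=Y-F_\rho(S)$. The inputs are independent given $S$, so $\E\|Y'\|^2\le n(K+\alpha^2+1)\le3nK$. Moreover
\[
\Cov(Y|\cG)\preceq2K\bigl(I+\Gamma_\rho/K+\Cov(Y'|\cG)/K\bigr).
\]
The maximum entropy bound and~\eqref{eq:logdet} give
\[
h(Y|\cG)-h(Z)\le\frac n2\log K+\frac12g(\rho)+O(n).
\]
Since $Y$ and $\cG$ are independent given $S$, we have $h(Y)\le h(Y|\cG)+I(S;\cG)$. Now apply~\eqref{eq:genie} and~\eqref{eq:grho}. \hfill$\blacksquare$

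\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
Convexity will show that the Hessian of $\varphi_p$ is close to a matrix of low rank. We then carry this property up through the higher derivatives until we reach the constant tensor $\sQ_p$. The argument is a quantitative form of the classical fact that a polynomial with a degenerate Hessian is affine along the kernel of its Hessian at a generic point.

Call a random symmetric tensor $\sT$ of order $l\ge2$ \emph{$(r,\varepsilon)$-thin} if there is a random projection $\Pi$ with
\[
\E\corank\Pi\le r,\qquad\E\|\sT(\cdot,\Pi,\dots,\Pi)\|^2\le\varepsilon .
\]
If $t$ tensors $\sT_i$ are each $(r,\varepsilon)$-thin, then $\sum_ia_i\sT_i$ is $(tr,(\sum_i|a_i|)^2\varepsilon)$-thin, as one sees by intersecting the ranges of the projections. Write $\sQ[G]$ for the contraction of the first slot of $\sQ$ with $G\sim\cN(0,I)$.

\begin{lemma}\label{lem:tensor}
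Let $\sQ$ be a deterministic symmetric tensor of order $l+1\ge3$, and suppose that $\sQ[G]$ is $(r,\varepsilon)$-thin. For every integer $m\ge1$ there is a deterministic projection $\Pi$ of corank at most $729\,ml^5r$ with
\[
\|\sQ(\cdot,\Pi,\dots,\Pi)\|^2\le2l\varepsilon+2^{-m}\|\sQ\|^2 .
\]
\end{lemma}
\begin{IEEEproof}
The case $r=0$ is immediate. Number the slots $0,\dots,l$. For a set $\mathcal I$ of slots, regard a tensor $\sX$ as a matrix whose rows are indexed by $\mathcal I$, and put $\Gr_{\mathcal I}(\sX)=\sX\sX^{\mathsf T}$. Its trace is $\|\sX\|^2$. The partial trace $\tr_0$ over slot $0$ takes $\Gr_{0i}$ to $\Gr_i$. A projection applied to slots outside $\mathcal I$ decreases $\Gr_{\mathcal I}$.

Start with $\Pi=I$, and repeat the following step $m$ times. Let $w=\|\sQ(\cdot,\Pi,\dots,\Pi)\|^2$, and stop if $w=0$. Put $\lambda=w/(729\,l^5r)$. Remove from the range of $\Pi$ the eigenvectors of $\Gr_1(\sQ(\cdot,\Pi,\dots,\Pi))$ whose eigenvalues exceed $\lambda$. There are at most $729\,l^5r$ of them. With the new $\Pi$, the tensor $\sX=\sQ(\cdot,\Pi,\dots,\Pi)$ satisfies
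\[
\|\sX\|^2\le w,\qquad\Gr_1(\sX)=\Gr_2(\sX)\preceq\lambda I .
\]
It suffices to prove that $\|\sX\|^2\le l\varepsilon+w/2$.

The tensor $\sX[G]$ is again $(r,\varepsilon)$-thin. Indeed, if the projection for $\sQ[G]$ has kernel $\mathcal V$, let $\Pi'$ have kernel $\Pi\mathcal V$. The range of $\Pi\Pi'$ is orthogonal to $\mathcal V$, so $\Pi'$ serves for $\sX[G]$. Put $\Theta=I-\Pi'$. Split every slot according to $I=\Pi'+\Theta$, and separate the components with at most one factor $\Theta$ from the others. By symmetry,
\[
\|\sX\|^2=\E\|\sX[G]\|^2\le l\varepsilon+\frac{l^2}2\,\E\|\sX[G](\Theta,\Theta,\cdot)\|^2,
\]
where $\Theta$ acts in slots $1$ and $2$. We must show that the last expectation is at most $w/l^2$.

Let $\tau=3l$. Let $\Pi_{02}$ be the spectral projection of $\Gr_{02}(\sX)$ onto the eigenvalues above $\tau\lambda$. Let $\Pi_{01}$ be the corresponding projection for $\Gr_{01}(\Pi_{02}\sX)$. Then $\tr_0\Pi_{02}\preceq I/\tau$ and $\tr_0\Pi_{01}\preceq I/\tau$.

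These bounds imply that $\Pi_{01}\Pi_{02}$ has operator norm at most $1/\tau$. This is an elementary form of the operator weak monotonicity in~\cite{lkh}. To prove it, view orthonormal bases of the two ranges as matrices $a_i$ and $b_j$ whose columns are indexed by slot $0$. Then $\sum_ia_ia_i^{\mathsf T}\preceq I/\tau$ and $\sum_jb_jb_j^{\mathsf T}\preceq I/\tau$. On slots $0,1,2$, vectors in the two ranges have the form $x=\sum_ia_i\otimes x_i$ and $y=\sum_jb_j\otimes y_j$, with $x_i$ in slot $2$ and $y_j$ in slot $1$. By Cauchy--Schwarz,
\[
\langle x,y\rangle=\sum_{i,j}\langle a_i^{\mathsf T}y_j,\,b_j^{\mathsf T}x_i\rangle\le\|x\|\,\|y\|/\tau .
\]

Now write $\sX=\sX'+\sX''+\sX'''$, where
\begin{gather*}
\sX'=(I-\Pi_{02})\sX,\qquad\sX''=(I-\Pi_{01})\Pi_{02}\sX,\\
\sX'''=\Pi_{01}\Pi_{02}\sX .
\end{gather*}
We have just seen that $\|\sX'''\|^2\le w/\tau^2$. The first part satisfies $\|\sX'\|^2\le w$, $\Gr_2(\sX')\preceq\lambda I$ and $\Gr_{02}(\sX')\preceq\tau\lambda I$. The three pairings in the Gaussian fourth moment formula give
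\[
\E\|\Gr_2(\sX'[G])\|^2\le\|\Gr_2(\sX')\|^2+2\|\Gr_{02}(\sX')\|^2\le3\tau\lambda w .
\]
Since $\E\|\Theta\|^2\le r$, Cauchy--Schwarz yields
\[
\E\|\sX'[G](\Theta,\Theta,\cdot)\|^2\le\E\tr\bigl(\Theta\Gr_2(\sX'[G])\bigr)\le\sqrt{3r\tau\lambda w}.
\]
The same bound holds for $\sX''$, using slot $1$. Altogether,
\[
\E\|\sX[G](\Theta,\Theta,\cdot)\|^2\le6\sqrt{3r\tau\lambda w}+\frac{3w}{\tau^2}=\frac{w}{l^2}.
\]
\end{IEEEproof}

We return to Lemma~\ref{lem:convex}. Fix $3\le p\le\bar p$, and let $m=\lceil\ell^2\rceil$. All constants below are absolute.

\textbf{Step 1} (the Hessian is thin). For $|x|\le\frac12$, the function
\[
\varphi^x(z)=\E\varphi\bigl(xz+\sqrt{1-x^2}\,G\bigr)=\sum_jx^j\varphi_j(z)
\]
is smooth and convex. With $\|\cdot\|_1$ the trace norm, it follows that
\[
\E\|\nabla^2\varphi^x(Z)\|_1=\E\tr\nabla^2\varphi^x(Z)\le x^2nd .
\]
We isolate level $p$ by a device from Pisier's proof of the $K$-convexity bound~\cite{pisier}. By Markov's inequality for polynomials, the coefficient of $x^p$ in a polynomial of degree at most $m$ is bounded by $\beta:=(2m^2)^p$ times its supremum norm on $[-\frac12,\frac12]$. By duality, there is a signed measure $\mu$ on this interval, of total variation at most $\beta$, with $\int x^j\,d\mu=\mathbf 1\{j=p\}$ for $0\le j\le m$. Its moments of order $j>m$ are at most $\beta2^{-j}$ in absolute value.

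Put $\sT=\int\nabla^2\varphi^x(Z)\,d\mu(x)$, so that $\E\|\sT\|_1\le\beta nd$. Since $\E\|\nabla^2\varphi_j\|^2=(j-1)\E\|\nabla\varphi_j\|^2$, for large $\ell$ we have
\[
\E\|\sT-\nabla^2\varphi_p(Z)\|^2\le\beta^2m4^{-m}n\le nd^2 .
\]
Project out the eigenvectors of $\sT$ whose eigenvalues exceed a threshold $\gamma d$ in absolute value. This shows that $\nabla^2\varphi_p(Z)$ is $(r^{(2)},\varepsilon^{(2)})$-thin, with
\[
r^{(2)}=\beta n/\gamma,\qquad\varepsilon^{(2)}=2(\gamma\beta+1)nd^2 .
\]

\textbf{Step 2} (raising the order). Suppose that $\nabla^l\varphi_p(Z)$ is $(r^{(l)},\varepsilon^{(l)})$-thin, where $2\le l<p$. Let $G$ be independent of $Z$. The map
\[
\theta\mapsto\nabla^l\varphi_p(Z\cos\theta+G\sin\theta)
\]
is a trigonometric polynomial of degree at most $p$, and each of its values is $(r^{(l)},\varepsilon^{(l)})$-thin. The interpolation formula of M.~Riesz expresses its derivative at zero as a combination of $2p$ values, with coefficients whose absolute values sum to $p$. So $\nabla^{l+1}\varphi_p(Z)[G]$ is $(2pr^{(l)},p^2\varepsilon^{(l)})$-thin.

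Apply Lemma~\ref{lem:tensor} conditionally on $Z$. Its bounds are linear in $(r,\varepsilon)$, so they can be averaged over $Z$. Also $2^{-m}\E\|\nabla^{l+1}\varphi_p\|^2\le2^{-m}p^pn\le nd^2$. Therefore $\nabla^{l+1}\varphi_p(Z)$ is thin with
\[
r^{(l+1)}=1458\,mp^6r^{(l)},\qquad\varepsilon^{(l+1)}=2p^3\varepsilon^{(l)}+nd^2 .
\]

\textbf{Step 3} (conclusion). Each step costs a factor $\ell^{O(1)}$, and $\beta=\ell^{O(p)}$. We can thus choose $\gamma=\ell^{O(p)}$ so that $r^{(p)}\le n/(3\ell^2)$, and then $\varepsilon^{(p)}\le\ell^{O(p)}nd^2$. The tensor $\nabla^p\varphi_p=\sQ_p$ is deterministic. Some realization of its random projection therefore has corank at most $3r^{(p)}$ and squared error at most $3\varepsilon^{(p)}$. Intersecting the ranges of these projections over $3\le p\le\bar p\le\ell$ proves the lemma. \hfill$\blacksquare$

\end{document}
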